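\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proof}{Proof}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Data-driven Estimation Without Rank Condition for Analytic Parametric Systems, with Application to Electromagnetic De-tumbling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In eddy current de-tumbling, an estimator must be learned from one short, noisy record of a motion that cannot be repeated. Guarantees for data-driven estimators usually require a rank condition on this record and deteriorate as it becomes ill conditioned. This paper removes the condition for autonomous systems that are analytic in the state and in finitely many unknown parameters, both confined to compact sets. The main result is a nonlinear Tur\'an inequality: a model error of size $\eps$ on a finite initial record is at most $CS(t)^K\eps$ at time $t$ on the same trajectory, where $S(t)$ is the sensitivity of that trajectory to perturbations. The record length, $C$ and $K$ are not explicit, but depend only on the model class. For forward complete differential equations with $n$ states and $n_\theta$ parameters, $2(n+n_\theta)+1$ samples at almost any instants suffice, with $C$ depending on the instants. For exponentially detectable systems, a moving horizon estimator is shown to be robustly stable up to an offset linear in the record error and the disturbance bound. For de-tumbling with torques linear in the angular velocity, 49 samples suffice. The noise gain is bounded in time for positive definite damping. For the undisturbed dipole model with a body-fixed field off the principal axes, it grows at most polynomially, and no estimator can avoid growth like $\sqrt t$ in the worst case.
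\end{abstract}

\def\abstractname{Note to Practitioners}
\begin{abstract}
A poorly excited record may leave the parameters of a target undetermined. For analytic models with finitely many bounded parameters, this paper shows that the undetermined part has little effect on the remainder of the same motion, unless that motion is itself sensitive to perturbations. It also shows that randomizing the sampling instants fixes the required number of samples in advance. The results are theoretical. Some direct state measurements are still needed, the optimization problems are nonconvex, and the constants are not computed.
\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{lectromagnetic} de-tumbling slows a conducting space target without contact \cite{gomez}. Planning the maneuver requires the target's angular velocity, which optical sensors may supply only briefly. The inertia and the electrical properties of the target are unknown, so the estimator has to be learned from that brief record.

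Liu \textit{et al.} \cite{liu} proposed a Data-driven Moving Horizon Estimation (Dd-MHE) method for this task, based on Willems' fundamental lemma \cite{willems}. Their analysis uses a local linear approximation and a noise-free record that satisfies a rank condition. They leave open the treatment of strongly nonlinear systems and the inclusion of process disturbances in the optimization.

However, the rank condition is itself an obstacle in this mission. There is no probing input and no second experiment, so the condition cannot be enforced. Even when it holds, the data matrix can be arbitrarily close to losing rank. On the other hand, the estimator is used only on the continuation of the recorded trajectory. The relevant question is therefore how accurately a trajectory determines \emph{its own} future.

Recent results do not answer this question uniformly. Wolff \textit{et al.} \cite{wolff} allow noisy records for linear systems under persistency of excitation. Sasfi \textit{et al.} \cite{sasfi} represent polynomial systems under a rank condition. De Persis and Tesi \cite{depersis} bound prediction errors through the pseudoinverse of a data matrix. Boull\'e \textit{et al.} \cite{boulle} prove a zero-one law for identification from one experiment, and point out that it does not control small singular values. Muntwiler \textit{et al.} \cite{muntwiler} obtain practical stability without excitation by regularizing towards a fixed prior parameter.

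The closest uniform results come from analysis. By Tur\'an's lemma \cite{turan,nazarov}, a sum of $n$ pure harmonics bounded by $\eps$ on $[0,1]$ is bounded by $(Ct)^{n-1}\eps$ at $t\geq1$, however close its frequencies are. For nonlinear analytic families, Noetherian arguments give uniform inequalities on bounded intervals \cite{francoise,novikov}. Iterating these gives a bound exponential in time, even for stable systems. Sontag \cite{sontag} proved that $2r+1$ generic experiments extract all available information about $r$ unknowns, assuming exact measurements.

This paper proves a nonlinear counterpart of Tur\'an's lemma and applies it to estimation. Throughout, the model is analytic, has finitely many parameters, and is considered on compact sets. The contributions are the following.
\begin{enumerate}
\item Model errors propagate from a finite record with a gain polynomial in the sensitivity of the trajectory (Theorem~\ref{th:main}). The bound is linear in the error and holds for every parameter and initial state, without identifiability or excitation. It gives a fundamental lemma for the future of the recorded trajectory, with weights bounded independently of the singular values of the data (Corollary~\ref{co:hankel}).
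\item For forward complete differential equations, Sontag's sample count already gives such a bound, for almost every choice of instants (Theorem~\ref{th:pair}).
\item A Dd-MHE algorithm that includes disturbances is shown to be robustly stable, up to a linear offset, under exponential detectability (Theorem~\ref{th:mhe}). Upper and lower bounds on the noise gain are proved for the de-tumbling model simulated in \cite{liu} (Theorem~\ref{th:detumble}).
\end{enumerate}

Section~\ref{sec2} describes the model class and proves the main inequality. Section~\ref{sec3} gives the estimator and its stability analysis. Section~\ref{sec4} treats de-tumbling and the limits of the results.

\textit{Notation}: $\|\cdot\|$ is the Euclidean or induced norm, $\mathbf 1$ is a vector of ones, and $a^\times b=a\times b$. The open ball in $\CC^m$ with center $\lambda$ and radius $r$ is $\mathbb B(\lambda,r)$. The vector $x_{[i,j]}$ stacks $x(i),\dots,x(j)$, and $H_k(x_{[i,j]})$ is the Hankel matrix whose columns are its windows of length $k$. The constants $C$ and $K$ may change between formulas. They depend only on the functions and compact sets in the statement, and $C$ also on the sampling instants and design parameters.

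\section{Problem setup and preliminaries}\label{sec2}
This section introduces the model class, proves two lemmas on analytic families, and derives the main inequality.

\subsection{De-tumbling dynamics and model class}
The target's angular velocity $\omega$ and the torque $y$ on the chaser obey
\begin{equation}\label{eq:euler}
J\dot\omega+\omega^\times J\omega=-D\omega,\qquad y=G\omega,
\end{equation}
where the inertia $J\succ0$, the symmetric damping matrix $D$ and the matrix $G$ are unknown. The simulation in \cite{liu} uses the dipole model with a nonrotating chaser and a field $B$ that is constant in the target frame:
\begin{equation}\label{eq:dipole}
D=(B^\times)^\top M_{\rm eff}B^\times,\quad G=D+r_c^\times\Lambda M_{\rm eff}B^\times .
\end{equation}
Here $M_{\rm eff}\succ0$ is the magnetic tensor, $r_c$ the relative position, and $\Lambda$ the field gradient. Note that $DB=GB=0$.

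More generally, consider
\begin{equation}\label{eq:sys}
\begin{aligned}
x(t+1)&=f(x(t),\theta)+w(t),\\
y(t)&=h(x(t),\theta)+v(t),
\end{aligned}
\end{equation}
with unknown parameter $\theta\in\Theta$, disturbance $w$ and noise $v$.

\begin{assumption}\label{as:1}
The maps $f$ and $h$ are real analytic on $\R^n\times\Theta^\circ$, where $\Theta^\circ\subset\R^{n_\theta}$ is open. The sets $\Theta\subset\Theta^\circ$ and $\X\subset\R^n$ are compact.
\end{assumption}

A \emph{trajectory} is a solution of \eqref{eq:sys} that stays in $\X$. We write $\bar w=\sup_t\|w(t)\|$, and $f^k(\cdot,\theta)$ for the $k$th iterate of $f(\cdot,\theta)$. We call $f$ a \emph{sampled flow} if $f=\phi_{T_s}$, where $\phi_\tau$ is the flow of a vector field that is analytic on $\R^n\times\Theta^\circ$ and whose solutions exist for all $\tau\geq0$. Model \eqref{eq:euler} gives a sampled flow, since its energy grows at most exponentially. Assumption~\ref{as:1} also covers the forward-Euler discretization of \eqref{eq:euler}, and the class of all polynomial systems of a given degree with bounded coefficients.

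\begin{definition}
Along a trajectory, let $A(j)=\partial_xf(x(j),\theta)$, $\Phi(k,j)=A(k-1)\cdots A(j)$ and $\Phi(k,k)=I$. Its \emph{sensitivity} is
\begin{equation}
S(t)=\max_{0\leq k\leq t}\sum_{j=0}^{k}\|\Phi(k,j)\|\geq1 .
\end{equation}
\end{definition}

Up to a factor $n$, $S(t)$ is the first-order gain from bounded perturbations to the state on $[0,t]$. It thus measures the difficulty of prediction when the model is \emph{known}.

\subsection{Two lemmas on analytic families}
We use two published results.
\begin{itemize}
\item \emph{Frisch's theorem} \cite{frisch}. The ring of germs of real analytic functions along a closed cube in $\R^m$ is Noetherian.
\item \emph{Principalization} \cite{hironaka,bierstone}. Let $g$ be a real or complex analytic vector function of $m$ variables, not identically zero near a given point. Then there are a neighborhood $V'$ of that point, an $m$-dimensional analytic manifold $Y$, and a proper surjective analytic map $\pi:Y\to V'$ with the following property. Around each point of $Y$ there are coordinates $\zeta$, centered there, in which
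\begin{equation}\label{eq:mono}
g(\pi(\zeta))=\zeta^\beta\tilde g(\zeta),
\end{equation}
where $\zeta^\beta$ is a monomial and $\tilde g$ is analytic and nowhere zero.
\end{itemize}
Division by the monomial in \eqref{eq:mono} is a standard device in singular learning theory \cite{watanabe}. The first lemma is a Schwarz lemma for ideals, related to the division estimates in \cite[Sec.~7.6]{hormander}.

\begin{lemma}\label{le:schwarz}
Let $g$ be a holomorphic vector function on an open set $V\subset\CC^m$, and let $\KK\subset V$ be compact. There exist $C$ and $N$ with the following property. Suppose that $\lambda_0\in\KK$, $0<r\leq1$, and $F$ is holomorphic on $\mathbb B(\lambda_0,r)\subset V$ with $\|F\|\leq a\|g\|$ there for some finite $a$. Then
\begin{equation}\label{eq:schwarz}
\|F(\lambda_0)\|\leq Cr^{-N}\|g(\lambda_0)\|\sup_{\mathbb B(\lambda_0,r)}\|F\| .
\end{equation}
The constants do not depend on $a$.
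\end{lemma}
\begin{proof}
Where $g$ vanishes identically, so does $F$. Splitting $\KK$ into finitely many compact pieces, we may therefore assume that $\KK\subset V'\subset V$, with $V'$ as above.

The compact set $\pi^{-1}(\KK)$ is covered by the unit polydiscs of finitely many charts. After rescaling, we can arrange that on the concentric polydiscs of radius $2$, \eqref{eq:mono} holds, $L^{-1}\leq\|\tilde g\|\leq L$, and $\pi$ is $L$-Lipschitz for the maximum norm of $\zeta$, with a common $L\geq1$.

Choose $\zeta^0$ in one of the unit polydiscs with $\pi(\zeta^0)=\lambda_0$, and put $\sigma=r/(2L)$. The open polydisc of radius $2\sigma$ about $\zeta^0$ is mapped into $\mathbb B(\lambda_0,r)$. On it, $\tilde F=\zeta^{-\beta}F\circ\pi$ is bounded by $aL$. Hence $\tilde F$ is holomorphic by Riemann's extension theorem.

For each $i$, pick $\sigma_i\in\{\sigma/3,\sigma\}$ with $\big||\zeta_i^0|-\sigma_i\big|\geq\sigma/3$. On the torus $|\zeta_i-\zeta^0_i|=\sigma_i$, every coordinate satisfies $|\zeta_i|\geq\sigma/3$. Cauchy's formula gives
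\[
\|\tilde F(\zeta^0)\|\leq(6L/r)^{|\beta|}\sup\|F\| .
\]
Since $|(\zeta^0)^\beta|\leq L\|g(\lambda_0)\|$, \eqref{eq:schwarz} follows, with $N$ the largest $|\beta|$ among the charts. $\Box$
\end{proof}

The second lemma applies Sontag's dimension count \cite{sontag} on $Y$, after the monomial has been divided out. This turns his uniqueness statement into a Lipschitz estimate.

\begin{lemma}\label{le:sample}
Let $\Omega\subset\R^m$ be open, $\KK\subset\Omega$ compact, and $F(\lambda,\tau)$ a real analytic vector function near $\Omega\times[0,\infty)$. For almost every $(\tau_1,\dots,\tau_{m+1})\in(0,\infty)^{m+1}$, and then for every $\tau\geq0$, there is a constant $C_\tau$ such that
\begin{equation}\label{eq:sample}
\|F(\lambda,\tau)\|\leq C_\tau\max_i\|F(\lambda,\tau_i)\|\quad\text{for all }\lambda\in\KK .
\end{equation}
\end{lemma}
\begin{proof}
By compactness, it suffices to work near one point, taken in the interior of a closed cube in $\Omega$. By Frisch's theorem, the ideal generated by the components of all $F(\cdot,\tau)$, $\tau\geq0$, is generated by the components of
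\[
g=(F(\cdot,\tau_1'),\dots,F(\cdot,\tau_k'))
\]
for finitely many $\tau_j'$. If $g\equiv0$, there is nothing to prove. Otherwise, principalize $g$. The preimage of a compact neighborhood of the point is covered by compact subsets of finitely many charts.

In such a chart, $F(\pi(\zeta),\tau)$ is divisible by $\zeta^\beta$ for each fixed $\tau$. An analytic function of $(\zeta,\tau)$ that vanishes on $\zeta_i=0$ is divisible by $\zeta_i$. Removing one factor at a time shows that
\[
\tilde F(\zeta,\tau)=\zeta^{-\beta}F(\pi(\zeta),\tau)
\]
is jointly analytic. The values $\tilde F(\zeta,\tau_j')$ make up $\tilde g(\zeta)\neq0$. Thus, for \emph{every} $\zeta$, the function $\tilde F(\zeta,\cdot)$ has only isolated zeros.

Consider the analytic set of all $(\zeta,\tau_1,\dots,\tau_{m+1})$ such that $\tilde F(\zeta,\tau_i)=0$ for every $i$. It is a countable union of analytic submanifolds, and its fibers over $\zeta$ are discrete. By the constant rank theorem, each submanifold has dimension at most $m$. Its projection to $(0,\infty)^{m+1}$ is therefore a null set.

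For instants outside these null sets, $\max_i\|\tilde F(\zeta,\tau_i)\|$ is positive, and hence bounded below on the compact subsets. There, $\|\tilde F(\zeta,\tau)\|\leq C_\tau\max_i\|\tilde F(\zeta,\tau_i)\|$. Multiplying by $|\zeta^\beta|$ and using the surjectivity of $\pi$ gives \eqref{eq:sample}. $\Box$
\end{proof}

\subsection{Fundamental lemma without rank condition}
Let $p(x,\theta)$ be a real analytic vector function on $\R^n\times\Theta^\circ$. In the applications, $p$ is the difference between two models. Put $\KK=\X\times\Theta$ and
\[
P_k(\lambda)=p(f^k(\xi,\theta),\theta),\qquad\lambda=(\xi,\theta).
\]
Fix holomorphic extensions of $f$ and $p$ to a complex neighborhood of $\R^n\times\Theta^\circ$. For complex $\lambda$, the points $\lambda_k=(f^k(\xi,\theta),\theta)$ and the values $P_k(\lambda)$ are defined by composition whenever possible.

\begin{lemma}\label{le:tube}
Let Assumption~\ref{as:1} hold. There exist $T,N,C$ and an arbitrarily small $\delta\in(0,1]$ with the following property. Let $\lambda^*\in\KK$ and $0<r\leq\delta$. Suppose that $\operatorname{dist}(\lambda_k,\KK)<2\delta$ for all $\lambda\in\mathbb B(\lambda^*,r)$ and all $k\leq t$. Then
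\begin{equation}\label{eq:tube}
\|P_t(\lambda^*)\|\leq Cr^{-N}\max_{0\leq j<T}\|P_j(\lambda^*)\| .
\end{equation}
\end{lemma}
\begin{proof}
Cover $\KK$ by the interiors of finitely many closed cubes in $\R^n\times\Theta^\circ$. On each cube, the ideals generated by the components of $P_0,\dots,P_{j-1}$ stabilize as $j$ grows, by Frisch's theorem. Take $T$ beyond all stabilization indices, and let $g=(P_0,\dots,P_{T-1})$. Near each cube, $P_T$ equals an analytic matrix times $g$, and this identity extends to a complex neighborhood.

Thus, for small $\delta$ and some $L$, the functions $P_0,\dots,P_T$ are holomorphic on $V=\{\operatorname{dist}(\cdot,\KK)<2\delta\}$ and satisfy
\[
\|p\|\leq L,\qquad\|P_T\|\leq L\|g\|\qquad\text{on }V .
\]
Since $g(\lambda_{k+1})=(P_1,\dots,P_T)(\lambda_k)$, we have $\|g(\lambda_{k+1})\|\leq(1+L)\|g(\lambda_k)\|$ for $k<t$. On $\mathbb B(\lambda^*,r)$, the function $P_t$ is therefore holomorphic and obeys both
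\[
\|P_t\|\leq(1+L)^t\|g\|\qquad\text{and}\qquad\|P_t\|\leq L .
\]
Lemma~\ref{le:schwarz} with $a=(1+L)^t$ gives \eqref{eq:tube}. $\Box$
\end{proof}

The exponential factor has disappeared because Lemma~\ref{le:schwarz} does not depend on $a$. It remains to estimate the radius $r$.

\begin{theorem}[Nonlinear Tur\'an inequality]\label{th:main}
Let Assumption~\ref{as:1} hold, and let $p$ be real analytic on $\R^n\times\Theta^\circ$. There exist $T,C,K$ such that, for every $\theta\in\Theta$, every trajectory and every $t\geq0$,
\begin{equation}\label{eq:main}
\|p(x(t),\theta)\|\leq CS(t)^K\Big(\max_{0\leq j<T}\|p(x(j),\theta)\|+\bar w\Big).
\end{equation}
\end{theorem}
\begin{proof}
Take $T,N,\delta$ from Lemma~\ref{le:tube}. We may assume that some $L\geq1$ bounds $p$ and the first and second derivatives of $f$ and $p$ on $V$. The claim is trivial for $t<T$. Fix $t\geq T$, and set
\[
S=S(t),\qquad r=\frac{\delta}{8L^2S^2},\qquad\lambda^*=(x(0),\theta).
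\]
If $\bar w>r$, then $\|p(x(t),\theta)\|\leq L\bar w/r$, and \eqref{eq:main} holds with $K=2$. Assume from now on that $\bar w\leq r$.

\textbf{Part I:} We show that complex solutions starting near $\lambda^*$ follow the trajectory. Let $\lambda=(\xi,\theta')\in\mathbb B(\lambda^*,r)$ and $\eta=\|\lambda-\lambda^*\|+\bar w\leq2r$. Put $e_k=f^k(\xi,\theta')-x(k)$. We claim that
\begin{equation}\label{eq:shadow}
\|e_k\|\leq2LS\eta\leq\delta,\qquad0\leq k\leq t .
\end{equation}
This holds for $k=0$. Suppose that it holds for all $j<k$. Taylor's formula gives $e_{j+1}=A(j)e_j+d_j$, where
\[
\|d_j\|\leq L\|e_j\|^2+L\eta\leq L\eta(4L^2S^2\eta+1)\leq2L\eta .
\]
Hence $e_k=\Phi(k,0)e_0+\sum_{j=1}^k\Phi(k,j)d_{j-1}$ has norm at most $2LS\eta$. This proves \eqref{eq:shadow}.

\textbf{Part II:} By \eqref{eq:shadow}, the hypothesis of Lemma~\ref{le:tube} holds, so
\[
\|P_t(\lambda^*)\|\leq CS^{2N}\max_{j<T}\|P_j(\lambda^*)\| .
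\]
Taking $\lambda=\lambda^*$ in \eqref{eq:shadow} also gives
\[
\|P_k(\lambda^*)-p(x(k),\theta)\|\leq2L^2S\bar w,\qquad k\leq t .
\]
Using this for $k=t$ and for $k<T$ proves \eqref{eq:main} with $K=2N+2$. $\Box$
\end{proof}

\begin{remark}
The gain in \eqref{eq:main} is bounded when the matrices $\Phi(k,j)$ decay exponentially in $k-j$. It is polynomial in $t$ when they grow at most polynomially, as in Tur\'an's lemma. No data matrix enters the constants, and the theorem includes trajectories on, or arbitrarily near, invariant sets that hide some of the parameters.
\end{remark}

\begin{corollary}\label{co:hankel}
Let Assumption~\ref{as:1} hold, and fix a depth $L$. There exist $T,C,K$ such that, for every trajectory with $w=v=0$ and every $t$, some $\alpha\in\R^T$ with $\|\alpha\|_1\leq CS(t)^K$ satisfies
\begin{equation}\label{eq:hankel}
\begin{bmatrix}H_{L+1}(x_{[0,T+L-1]})\\H_L(y_{[0,T+L-2]})\\ \mathbf 1^\top\end{bmatrix}\alpha=
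\begin{bmatrix}x_{[t,t+L]}\\y_{[t,t+L-1]}\\1\end{bmatrix}.
\end{equation}
\end{corollary}
\begin{proof}
The right side is $\psi(x(t),\theta)$ for an analytic map $\psi$, and the columns on the left are $\psi_j=\psi(x(j),\theta)$, $j<T$. Apply Theorem~\ref{th:main} to $p=\mu^\top\psi$, with the unit vector $\mu$ as an additional parameter. Then
\[
|\mu^\top\psi(x(t),\theta)|\leq CS(t)^K\max_{j<T}|\mu^\top\psi_j|\quad\text{for all }\mu .
\]
The right side is the support function of the compact convex set $\{\sum_j\alpha_j\psi_j:\|\alpha\|_1\leq CS(t)^K\}$. Hence this set contains $\psi(x(t),\theta)$. $\Box$
\end{proof}

Equation \eqref{eq:hankel} is the representation in \cite[Lemma~1]{liu}. Here it holds for the future windows of the recorded trajectory, with neither linearization nor a rank condition. Unlike in the linear case, an arbitrary $\alpha$ need not generate a trajectory.

Next we compare two models. For an analytic observation $z(x,\theta)$, write $Z(jT_s;\xi,\theta)=z(f^j(\xi,\theta),\theta)$. For a sampled flow, extend this to all $\tau\geq0$ by $Z(\tau;\xi,\theta)=z(\phi_\tau(\xi,\theta),\theta)$.

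\begin{theorem}\label{th:pair}
Let Assumption~\ref{as:1} hold, and let $z$ be real analytic on $\R^n\times\Theta^\circ$. Consider two undisturbed trajectories $x,x'$ with parameters $\theta,\theta'\in\Theta$ and sensitivities $S,S'$. Put $Z_\Delta(\tau)=Z(\tau;x(0),\theta)-Z(\tau;x'(0),\theta')$. Then
\begin{equation}\label{eq:pair}
\|Z_\Delta(tT_s)\|\leq C\big(S(t)+S'(t)\big)^K\max_i\|Z_\Delta(\tau_i)\|
\end{equation}
holds for all such pairs and all $t$, with common constants, in each of the following cases.
\begin{enumerate}
\item[(I)] The instants $\tau_i$ are $0,T_s,\dots,TT_s$, where $T$ is large enough for the model class.
\item[(II)] The map $f$ is a sampled flow, and the $\tau_i$ are $2(n+n_\theta)+1$ positive instants, chosen outside a null set that depends only on the model class.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{th:main} to the product system with state $(x,x')$, parameter $(\theta,\theta')$ and $p=z(x,\theta)-z(x',\theta')$. Its transition matrices are block diagonal, so its sensitivity is at most $S+S'$. This proves case (I). For case (II), apply Lemma~\ref{le:sample} to $F=Z_\Delta$, with $m=2(n+n_\theta)$ and $\tau=0,T_s,\dots,TT_s$. $\Box$
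\end{proof}

\begin{remark}
In case (II), the instants may be drawn independently and uniformly from any interval, however short. Theorem~\ref{th:pair} also gives a predictor. Among the undisturbed trajectories that fit the samples within the noise bound $\eps$, select one whose $S'(t)$ is at most twice the infimum. The true trajectory is a candidate, so $S'(t)\leq2S(t)$, and the prediction error is at most $CS(t)^K\eps$. Not knowing the model thus costs at most a fixed power of the sensitivity. With $z=h$, the outputs are predicted without any state measurement.
\end{remark}

\section{Data-driven MHE and Robust stability}\label{sec3}
This section builds an estimator from a noisy record and bounds its error in the presence of disturbances.

\subsection{Data-driven MHE Algorithm}
From now on, $z(x,\theta)=(x,h(x,\theta))$. The historical record consists of values $\tilde z_i$, taken at instants of type (I) or (II), with
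\begin{equation}\label{eq:record}
\|\tilde z_i-Z(\tau_i;x(0),\theta)\|\leq\eps .
\end{equation}
The known bound $\eps$ covers the sensor errors and the effect of disturbances while the record is taken. The consistent set
\[
\DD=\{(\xi,\theta')\in\X\times\Theta:\ \max_i\|\tilde z_i-Z(\tau_i;\xi,\theta')\|\leq\eps\}
\]
is compact and contains $(x(0),\theta)$. Let $\Theta_\DD$ be its projection to $\Theta$. This set need not shrink to a point as $\eps\to0$.

Define the stage cost
\[
\ell_j(\xi,\xi^+)=\max_{\theta'\in\Theta_\DD}\big(\|\xi^+-f(\xi,\theta')\|+\|y(j)-h(\xi,\theta')\|\big).
\]
Its first term accounts for the process disturbance. With $M_t=\min\{t,M\}$, the Dd-MHE problem is to minimize
\begin{align}\label{eq:mhe}
J_t={}&\rho^{M_t}\|\hat x(t-M_t|t)-\bar x(t-M_t)\|\notag\\
&+\sum_{j=t-M_t}^{t-1}\rho^{t-1-j}\ell_j\big(\hat x(j|t),\hat x(j+1|t)\big)
\end{align}
over $\hat x(t-M_t|t),\dots,\hat x(t|t)\in\X$. A minimizer exists by compactness.

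\begin{algorithm}
\caption{Dd-MHE without rank condition}\label{alg}
\textbf{Data Collection:} Take the record \eqref{eq:record}.\\
\textbf{Data Preprocessing:} Form $\Theta_\DD$. Choose a prior $\bar x(0)\in\X$, and choose $\rho$ and $M$ according to \eqref{eq:det} and \eqref{eq:kappa}.\\
\textbf{State Estimation:}\\
\For{$t=1,2,\dots$}{
If $t>M$, set $\bar x(t-M)=\hat x(t-M)$\;
Find a global minimizer $\hat x^*(\cdot|t)$ of \eqref{eq:mhe}\;
Set $\hat x(t)=\hat x^*(t|t)$\;}
\end{algorithm}

\subsection{Robust Stability}
Only the true system is required to be detectable. The following condition is implied by exponential incremental input/output-to-state stability on $\X$.

\begin{assumption}\label{as:2}
There are $c\geq1$ and $\rho\in(0,1)$ such that any two finite sequences $x_1,x_2$ in $\X$ satisfy
\begin{align}\label{eq:det}
\|x_\Delta(k)\|\leq{}&c\rho^k\|x_\Delta(0)\|+c\sum_{j=0}^{k-1}\rho^{k-1-j}\big(\|w_1(j)\|\notag\\
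&\qquad+\|w_2(j)\|+\|y_\Delta(j)\|\big).
\end{align}
Here $x_\Delta=x_1-x_2$, $y_\Delta=h(x_1,\theta)-h(x_2,\theta)$ and $w_i(j)=x_i(j+1)-f(x_i(j),\theta)$.
\end{assumption}

The key quantity is the largest error that a consistent model makes at a state $x$:
\[
\Delta(x)=\max_{\theta'\in\Theta_\DD}\big(\|f(x,\theta)-f(x,\theta')\|+\|h(x,\theta)-h(x,\theta')\|\big).
\]

\begin{proposition}\label{pr:delta}
Under Assumption~\ref{as:1}, for a record of type (I) or (II), every trajectory satisfies
\[
\Delta(x(t))\leq CS(t)^K(\eps+\bar w),\qquad t\geq0 .
\]
\end{proposition}
\begin{proof}
Apply Theorem~\ref{th:main} with parameter $(\theta,\theta')$, dynamics $f(\cdot,\theta)$, and
\[
p=\big(f(x,\theta)-f(x,\theta'),\ h(x,\theta)-h(x,\theta')\big).
\]
This fixes $T$. It suffices to show that $\|p\|\leq C(\eps+\bar w)$ at $x(j)$ for $j<T$ and $(\xi,\theta')\in\DD$.

Let $x^\circ(j)=f^j(x(0),\theta)$ and $x'(j)=f^j(\xi,\theta')$. For $j\leq T$, these two solutions and their outputs differ by at most $C\eps$. This is immediate for type (I), and follows from Lemma~\ref{le:sample} for type (II). All these points lie in a fixed bounded set, on which $f$ and $h$ are Lipschitz in the state. The first block of $p$ at $x^\circ(j)$ equals
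\[
\big[x^\circ(j+1)-x'(j+1)\big]+\big[f(x'(j),\theta')-f(x^\circ(j),\theta')\big],
\]
which is $O(\eps)$. The second block is handled in the same way. Finally, $\|x(j)-x^\circ(j)\|\leq C\bar w$ for $j\leq T$. $\Box$
\end{proof}

Only the sensitivity of the true trajectory appears, even if $\Theta_\DD$ contains unstable models. Let $e(t)=x(t)-\hat x(t)$ and $\bar e(t)=x(t)-\bar x(t)$. Choose $M$, and define $\kappa$, by
\begin{equation}\label{eq:kappa}
\kappa^M=2c\rho^M<1 .
\end{equation}

\begin{theorem}\label{th:mhe}
Let Assumptions~\ref{as:1} and~\ref{as:2} and \eqref{eq:kappa} hold, and let the record be of type (I) or (II). Then, along every trajectory and for all $t\geq1$, Algorithm~\ref{alg} satisfies
\begin{align}\label{eq:rges}
\|e(t)\|\leq{}&2c\kappa^t\|\bar e(0)\|+2c\sum_{j=0}^{t-1}\kappa^{t-1-j}\big(\|w(j)\|+\|v(j)\|\big)\notag\\
&+\frac{cC}{1-\kappa}S(t)^K(\eps+\bar w).
\end{align}
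\end{theorem}
\begin{proof}
We follow the $M$-step Lyapunov argument of \cite{schiller}. In Parts I and II, sums run over $t-M_t\leq j<t$.

\textbf{Part I:} Apply \eqref{eq:det} to $x_1=x$ and $x_2=\hat x^*(\cdot|t)$. Since $\theta\in\Theta_\DD$, we have $\|w_2(j)\|+\|y_\Delta(j)\|\leq\ell_j+\|v(j)\|$, where $\ell_j$ is evaluated at the minimizer. With the triangle inequality for the initial error, this gives
\begin{align*}
\|e(t)\|\leq{}&c\rho^{M_t}\|\bar e(t-M_t)\|+cJ_t^*\\
&+c\sum_j\rho^{t-1-j}\big(\|w(j)\|+\|v(j)\|\big).
\end{align*}

\textbf{Part II:} The true trajectory is feasible, and its stage cost is at most $\|w(j)\|+\|v(j)\|+\Delta(x(j))$. Put $b_j=2\|w(j)\|+2\|v(j)\|+\Delta(x(j))$. By optimality,
\[
\|e(t)\|\leq2c\rho^{M_t}\|\bar e(t-M_t)\|+c\sum_j\rho^{t-1-j}b_j .
\]

\textbf{Part III:} Apply this inequality at $t,t-M,t-2M,\dots$, down to a time in $[1,M]$. Since $\rho\leq\kappa$ and $2c\rho^M=\kappa^M$,
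\begin{equation}\label{eq:iter}
\|e(t)\|\leq2c\kappa^t\|\bar e(0)\|+c\sum_{j=0}^{t-1}\kappa^{t-1-j}b_j .
\end{equation}
Proposition~\ref{pr:delta} and the monotonicity of $S$ give \eqref{eq:rges}. $\Box$
\end{proof}

For stable classes, the offset is constant and the disturbances are fully discounted.

\begin{corollary}\label{co:stable}
Let Assumption~\ref{as:1} hold. Suppose that each model has an equilibrium $x_\theta\in\X$. Suppose also that for each bounded set there are $c_0$ and $\rho_0<1$ with
\[
\|f^k(\xi,\theta)-x_\theta\|\leq c_0\rho_0^k\|\xi-x_\theta\|
\]
for all $\xi$ in that set, $\theta\in\Theta$ and $k\geq0$. Then Assumption~\ref{as:2} holds uniformly on $\Theta$. For a record of type (I) or (II) and some $\kappa_1<1$, Algorithm~\ref{alg} satisfies
\begin{align}\label{eq:stable}
\|e(t)\|\leq{}&C\kappa_1^t\|\bar e(0)\|+C\eps\notag\\
&+C\sum_{j=0}^{t-1}\kappa_1^{t-1-j}\big(\|w(j)\|+\|v(j)\|\big).
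\end{align}
\end{corollary}
\begin{proof}
Take a closed ball $\X'$ whose interior contains all undisturbed solutions from $\X$, and let $\rho=\rho_0$ for this ball. The Jacobian $A_\theta$ at $x_\theta$ satisfies $\|A_\theta^k\|\leq c_0\rho^k$. Along undisturbed solutions from $\X'$, we have $\|A(j)-A_\theta\|\leq C\rho^j$. The discrete Gronwall inequality gives $\|\Phi(k,0)\|\leq C\rho^k$. Thus $f^k$ is $C\rho^k$-Lipschitz on $\X'$. Telescoping yields
\begin{equation}\label{eq:tele}
\|x(k)-f^k(x(0),\theta)\|\leq C\sum_{j<k}\rho^{k-1-j}\|w(j)\|
\end{equation}
for every sequence in $\X$. These two facts imply \eqref{eq:det}.

The solution $x^\circ(k)=f^k(x(0),\theta)$ has uniformly bounded sensitivity. The proof of Proposition~\ref{pr:delta}, with Theorem~\ref{th:main} applied on $\X'$, gives $\Delta(x^\circ(k))\leq C\eps$. Hence $\Delta(x(k))\leq C\eps+C\|x(k)-x^\circ(k)\|$. Substituting this and \eqref{eq:tele} into \eqref{eq:iter} proves \eqref{eq:stable} for any $\kappa_1\in(\kappa,1)$. $\Box$
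\end{proof}

\section{De-tumbling and limits of the results}\label{sec4}
This section applies the results to \eqref{eq:euler} and shows which of their features cannot be improved. No experiments are reported.

\subsection{Eddy Current De-tumbling}
In \eqref{eq:euler}, $x=\omega$ and $\theta=(J,D,G)$, so $n=3$ and $n_\theta=21$. A record of type (II) therefore has 49 samples.

For the dipole model \eqref{eq:dipole}, the direction $B$ is neither damped nor observed to first order at rest. Assumption~\ref{as:2} then fails near the origin. For this model we use the \emph{fitted estimate} $\hat x(t)=f^t(\xi,\theta')$, where $(\xi,\theta')$ is any element of $\DD$.

\begin{theorem}\label{th:detumble}
Let $f$ be the sampled flow of \eqref{eq:euler}, with any $T_s>0$. Let $\X$ be a closed ball about the origin, and $\Theta$ a compact set on which $J\succ0$. The following holds for almost every choice of 49 sampling instants.
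\begin{enumerate}
\item[(a)] If $D\succ0$ on $\Theta$, then Algorithm~\ref{alg} satisfies \eqref{eq:stable} for every target and every trajectory.
\end{enumerate}
In (b)--(d), let $w=0$ and $x(0)\in\X$. Let $\Theta$ be generated through \eqref{eq:dipole} by a compact set of physical parameters on which $M_{\rm eff}\succ0$ and $JB\times B\neq0$.
\begin{enumerate}
\item[(b)] Every fitted estimate satisfies $\|e(t)\|\leq C(1+t)^K\eps$.
\item[(c)] Suppose that the true and fitted pairs of initial state and physical parameters are restricted to a compact set containing no exponentially decaying solution. Then $\|e(t)\|\leq C\eps$ for all $t$. For each target, the exponentially decaying solutions fill a set of measure zero.
\item[(d)] Suppose that $\Theta$ contains both $(J,D,G)$ and $(J,2D,2G)$, which corresponds to doubling the conductivity. There is $c_1>0$ such that, for every large $t$ and a suitable $\eps>0$, every estimator has worst-case error $\|e(t)\|\geq c_1\sqrt t\,\eps$. This includes estimators that use all online torque measurements, with noise $\|v\|\leq\eps$.
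\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app}. The target simulated in \cite{liu} satisfies $JB\times B\neq0$.

\subsection{Necessity of the sensitivity factor}
\begin{proposition}\label{pr:sharp}
(i) For every integer $d\geq1$, there is a scalar class satisfying Assumptions~\ref{as:1} and~\ref{as:2} with the following property. For no length of a type (I) record does any estimator achieve $\limsup_t\|e(t)\|\leq C(\sup_tS(t))^K\eps$ with $K<d$, even when $w=v=0$.

(ii) Let $\X$ be a compact, forward invariant neighborhood of an equilibrium $x_*$ of an analytic vector field $F$, and let $x_*$ attract all of $\X$. Consider the class $\dot x=\theta F(x)$, $\theta\in[1,2]$, with $z=x$. If \eqref{eq:pair} holds in case (I) with a uniform constant in place of $C(S+S')^K$, then $x_*$ is exponentially stable.
\end{proposition}
\begin{proof}
(i) Let $y(t+1)=(1-\theta_1)y(t)$ and
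\[
x=y+\theta_2\sin^d(1-y),\qquad\theta\in[0,\tfrac12]\times[0,\tfrac1{2d}].
\]
The map $y\mapsto x$ is an analytic diffeomorphism with derivative in $[\frac12,\frac32]$. Both assumptions hold, and $S\leq3/\theta_1$ for $\theta_1>0$.

Start at $y(0)=1$, and compare $\theta_2=0$ with some $\theta_2>0$. The outputs coincide for all time. The records differ by at most $\eps=\theta_2(\theta_1T)^d$, while the limits of the states differ by $\theta_2\sin^d1$. For one of the two systems, the asymptotic error is therefore at least $\frac12(\sin1/T)^d\theta_1^{-d}\eps$. Letting $\theta_1\to0$ proves the claim.

(ii) Take equal initial states and $\theta=1$. Divide the assumed inequality by $\theta'-1$ and let $\theta'\downarrow1$. This gives
\[
t\|F(x(t))\|\leq C\max_{j\leq T}j\|F(x(j))\|\leq C'\|F(x(0))\|,
\]
where the last step uses $\frac{d}{d\tau}F=(\partial_xF)F$. Thus the speed halves after a fixed time, from every point of $\X$. By invariance it decays exponentially. Integrating the speed from a given time to infinity, and using $\|F(x(0))\|\leq C\|x(0)-x_*\|$, proves exponential stability. $\Box$
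\end{proof}

\section{Conclusion}
For compact, finitely parametrized analytic model classes, a bounded trajectory determines its own future with an error linear in the noise and polynomial in its sensitivity. No rank condition is needed. For forward complete differential equations, $2(n+n_\theta)+1$ samples at almost any instants suffice. These facts give a robust Dd-MHE method for exponentially detectable nonlinear systems, as well as upper and lower bounds for de-tumbling.

The proofs do not provide usable values of $C$, $K$, or the length of an equally spaced record. Computing them for \eqref{eq:euler}, and closing the gap between $\sqrt t$ and $t^K$ in Theorem~\ref{th:detumble}, remain open.

\appendices
\section{Proof of Theorem~\ref{th:detumble}}\label{app}
Write $\langle a,b\rangle=a^\top Jb$, and let $|\cdot|$ be the associated norm. Dots denote derivatives in the continuous time $\tau$. With $E=J^{-1}D$, \eqref{eq:euler} gives
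\begin{equation}\label{eq:energy}
\tfrac{d}{d\tau}|x|^2=-2\langle x,Ex\rangle .
\end{equation}
If $D\succ0$ on $\Theta$, then \eqref{eq:energy} gives uniform exponential stability, and (a) follows from Corollary~\ref{co:stable}.

For the dipole model, \eqref{eq:energy} keeps all solutions from $\X$ in a fixed ball, on which we apply the results of Section~\ref{sec2}. Put
\[
b=B/|B|,\quad s=\langle b,x\rangle,\quad u=x-sb,\quad q=J^{-1}(Jb\times b).
\]
The operator $E$ is self-adjoint for $\langle\cdot,\cdot\rangle$ and has kernel $\R b$. The vectors $u$ and $q$ lie in the plane orthogonal to $b$, and $E^{-1}$ denotes the inverse on that plane. By compactness, $\langle u,Eu\rangle\geq\gamma|u|^2$ and $|q|\geq\gamma$ for a uniform $\gamma>0$. Expanding $Jx\times x$ gives
\begin{equation}\label{eq:su}
\begin{aligned}
\dot u&=-Eu+s^2q+O(|x||u|),\\
\dot s&=-s\langle q,u\rangle+O(|u|^2).
\end{aligned}
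\end{equation}
Finally, set $a=\langle q,E^{-1}q\rangle>0$.

\subsection{Polynomial gain}
By \eqref{eq:su}, on the fixed ball,
\[
\tfrac{d}{d\tau}\big(s^2\langle q,u\rangle\big)=s^4|q|^2+O(|u|^2+s^2|u|).
\]
For small $\sigma>0$, the function $W=|x|^2-\sigma s^2\langle q,u\rangle$ is comparable to $|x|^2$. By \eqref{eq:energy} and Young's inequality,
\[
\dot W\leq-c_2(|u|^2+s^4)\leq-c_3W^2
\]
with uniform $c_2,c_3>0$. Hence $|x|^2\leq C/(1+\tau)$. Since $\frac{d}{d\tau}|u|\leq-\gamma|u|+C|x|^2$, also $|u|\leq C/(1+\tau)$.

Let $\chi$ solve the variational equation, and let $\eta=\chi-\langle b,\chi\rangle b$. Then
\begin{align*}
\tfrac12\tfrac{d}{d\tau}|\chi|^2&=x^\top(\chi\times J\chi)-\langle\eta,E\eta\rangle\\
&=s\,b^\top(\eta\times J\chi)+u^\top(\chi\times J\chi)-\langle\eta,E\eta\rangle\\
&\leq C(s^2+|u|)|\chi|^2\leq\frac{C}{1+\tau}|\chi|^2 .
\end{align*}
Thus $S(t)$ is bounded by one polynomial in $t$ for all targets and initial states. Theorem~\ref{th:pair} now gives (b).

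\subsection{Bounded gain}
We use Lemma~\ref{le:tube} with $(J,M_{\rm eff},B)$ as parameters, so that $DB=0$ persists under complex perturbations. Fix a real target. For nearby complex parameters, \eqref{eq:su} still holds, with $\langle\cdot,\cdot\rangle$ bilinear. We measure lengths in the Hermitian norm of the fixed target. After $\gamma$ is decreased, the Hermitian part of $E$ is still at least $\gamma$ on the plane $\langle b,u\rangle=0$, and $\operatorname{Re}a\geq\gamma$.

In the cone $|u|\leq|s|$, $s\neq0$, put $\nu=u/s^2-E^{-1}q$. There, \eqref{eq:su} yields $\dot s/s=O(|s|)$ and
\begin{align}
\tfrac{d}{d\tau}|u/s|&\leq-\gamma|u/s|+C|s|,\label{eq:cone}\\
\dot\nu&=-E\nu+O\big(|s|(1+|\nu|)\big),\label{eq:nu}\\
\tfrac{d}{d\tau}s^{-2}&=2a+O\big(|\nu|+|s|(1+|\nu|)^2\big).\label{eq:inv}
\end{align}
Choose $\sigma$ small and then $R$ large. By \eqref{eq:nu} and \eqref{eq:inv}, the open set
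\[
\mathcal P=\{\operatorname{Re}s^{-2}>R,\ |\nu|<\sigma\}
\]
lies in the cone and is forward invariant for all nearby complex parameters. It is an attracting petal of Leau--Fatou type, and it lies within $O(R^{-1/2})$ of the origin.

Every real solution tends to zero. If a nonzero real solution lies in the cone at a sufficiently late time, then it stays there by \eqref{eq:cone}. In that case $\nu\to0$ by \eqref{eq:nu}, so the solution enters $\mathcal P$. Otherwise, $|s|<|u|$ for all large $\tau$, and \eqref{eq:su} shows that the solution decays exponentially. Such solutions lie in the two-dimensional stable manifold of the origin, which has measure zero.

Consequently, each solution from the compact set in (c) enters $\mathcal P$ in finite time. By continuous dependence, so do all solutions from a small complex ball about its initial state and parameters. With $R$ large and the ball small, these solutions stay for all time in any prescribed neighborhood of the real compact set. By compactness, the radius $r$ of the ball can be chosen uniformly.

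Apply Lemma~\ref{le:tube} to the product system, with $p=x-x'$. Since the radius does not depend on $t$,
\[
\sup_t\|e(t)\|\leq C\max_{j<T}\|e(j)\| .
\]
By Lemma~\ref{le:sample}, applied in the parameters $(J,D,G)$, the right side is at most $C\eps$. This proves (c).

\subsection{Lower bound}
Let $s_0=(tT_s)^{-1/2}$, and start both targets at $x(0)=s_0b$. By \eqref{eq:energy} and \eqref{eq:su}, for all time,
\[
|x|\leq s_0,\qquad|u|\leq Cs_0^2,\qquad|\dot s|\leq Cs_0^3 .
\]
At the sampling instants, both states therefore equal $s_0b+O(s_0^2)$. Since $Gb=0$, both outputs are $O(s_0^2)$ for all time. Take $\eps=C_1s_0^2$ with $C_1$ large. Then both targets can produce the record $\tilde z_i=(s_0b,0)$ and the online measurements $y\equiv0$.

The vector $\eta=u-s^2E^{-1}q$ satisfies $\dot\eta=-E\eta+O(s_0^3)$, so $|\eta|\leq C(s_0^2e^{-\gamma\tau}+s_0^3)$. By \eqref{eq:su},
\[
\dot s=-as^3+O(s_0^3e^{-\gamma\tau}+s_0^4).
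\]
The remainder has integral $O(s_0^2)$ on $[0,s_0^{-2}]$. Since $s\mapsto-as^3$ is decreasing, this perturbation is not amplified. At $\tau=tT_s=s_0^{-2}$, we obtain
\[
s=s_0(1+2a)^{-1/2}+O(s_0^2).
\]
Doubling $D$ replaces $a$ by $a/2$. For large $t$, the two states thus differ by at least a fixed multiple of $s_0=C_1^{-1}\sqrt{tT_s}\,\eps$. Any estimator returns the same value for both targets, which proves (d). $\Box$

\end{document}
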